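# APPROXIMATE WIRE-SIZING OF RC TREES FOR EXACT MAXIMUM DELAY: LINEAR TIME AT BOUNDED WIDTH RATIO, WITH AN ETH-TIGHT DEPENDENCE ON PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of wire-sizing is built on Elmore delay, which is only an estimate of the delay of a circuit. For weighted Elmore delay, Chu and Wong obtained a run time of $O(n\log\frac1\epsilon)$ for $n$ segments and precision $\epsilon$. In this paper, we determine what becomes of such a bound for the exact delay, the time at which the step response reaches 50%. We consider RC trees in which every leaf is a sink and every segment has a bounded ratio of maximum to minimum width. We prove that the maximum exact delay can be minimized within a factor $1+\epsilon$ in time $n\cdot 2^{O(\log^3(1/\epsilon))}$. This holds for continuous widths or libraries of bounded size, with or without an area budget. The constants do not depend on the resistances, the capacitances or the shape of the tree. We also prove that the exponent is optimal. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{o(\log^3(1/\epsilon))}$ times a polynomial in the input length, even for continuous widths with ratio at most 2.

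## 1. INTRODUCTION

Wires account for much of the delay of a VLSI circuit, and choosing their widths is a standard way to reduce it. The quantity a designer must control is the time at which each sink voltage crosses a threshold. We call this the *exact delay*. It has no closed form, so sizing algorithms usually replace it by Elmore delay [7], the first moment of the impulse response.

For Elmore delay, the problem is well understood. In [5], Cong and Leung introduced greedy re-sizing for discrete widths. In [14], Sapatnekar treated continuous sizing as a convex program. In [4], Chu and Wong proved that greedy re-sizing minimizes weighted sink delay in $O(n\log\frac1\epsilon)$ time, with a constant that depends on the electrical parameters. Maximum delay and area are then handled by Lagrangian relaxation [3]. In [9], Hu, Li and Alpert gave a fully polynomial approximation scheme, quadratic in $n$, for the related problem of layer assignment.

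Much less is known for the exact delay. Waveform bounds such as those in [13] relate it to Elmore delay, but the resulting guarantees do not approach 1. In [11], widths are adjusted using sensitivities of higher moments. In [1], the Elmore formula is fitted to simulation data. In [17], the dominant time constant is optimized by semidefinite programming. None of these methods guarantees an exact delay arbitrarily close to the optimum.

In this paper, we show that linear time for fixed precision, the conclusion of [4], can be achieved for the maximum exact delay. We also determine what precision costs. Let $\rho$ be the largest ratio of maximum to minimum width of a segment, and let every leaf be a sink.

- The maximum exact delay can be minimized within a factor $1+\epsilon$ in time linear in the size of the instance. The factor multiplying the size is $2^{O(\log^2(1/\epsilon)\log(\rho/\epsilon))}$ (Theorem 2).
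- Under ETH, this factor cannot be reduced to $2^{o(\log^3(1/\epsilon))}$, even if $\rho=2$ and any polynomial dependence on the input length is allowed (Theorem 3). So under ETH, continuous sizing has no fully polynomial approximation scheme for the exact delay, although it is convex for Elmore delay.
- Area can be minimized under upper and lower bounds on the voltages at prescribed times, up to a tolerance $\epsilon$ in time and voltage (Theorem 1). Such bounds express individual deadlines, skew windows and transition windows. The run time is linear when $\epsilon$, $\rho$ and the ratio of the prescribed times are fixed.

The exponent 3 has a simple source. About $\log\frac1\epsilon$ octaves of frequency matter. Each octave carries about $\log\frac1\epsilon$ independent numbers, and each number matters to about $\log\frac1\epsilon$ bits. The algorithm shows that this information is enough. The lower bound stores a satisfiability instance in it.

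Our starting point is the estimate in Lemma 2 of [4], which bounds ratios of resistances and capacitances by ratios of widths. We extend it to the logarithm of the transfer function. Several other tools are borrowed. The analytic form of this logarithm is familiar from hitting times of diffusions [15, 18]. We also use stable extrapolation of analytic functions [6], tree contraction [2, 12], and level-dependent rounding, which appears in work on knapsack problems [8].

Section 2 defines the problem and studies the step response. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bound, and Section 5 discusses the limits of the results.

## 2. THE EXACT DELAY PROBLEM AND THE STEP RESPONSE

We are given a routing tree with segments $W_1,\dots,W_n$. Node $i$ is the lower end of $W_i$, and node 0 is the root. The width $x_i$ is chosen from a set $X_i$. This set is either an interval $[L_i,U_i]$ or a finite set with minimum $L_i$ and maximum $U_i$, where $0<L_i\le U_i$. Let $\rho=\max_i U_i/L_i$.

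As in [4], $W_i$ is a $\pi$-type circuit with resistance $R_i=\hat r_i/x_i$ and capacitance $C_i=\hat c_ix_i+f_i$. Here $\hat r_i>0$ and $\hat c_i,f_i\ge0$. Each node $i$ has a fixed load $c_i^s\ge0$. Every leaf is a sink and has a positive load. The driver is treated as a segment $W_0$ from the source to the root, with $R_0=R_D>0$ and $C_0=0$. The area of a solution is $A(\boldsymbol x)=\sum_i a_ix_i$, where $a_i\ge0$.

The source applies a unit step to the uncharged circuit. Let $v_i(t)$ be the voltage at node $i$. The maximum exact delay is
$$D(\boldsymbol x)=\min\{t:\ v_k(t)\ge\tfrac12\text{ for every sink }k\}.$$
The problem is to minimize $D(\boldsymbol x)$, possibly subject to a bound on $A(\boldsymbol x)$.

Let $N$ be $n$ plus the total size of the finite sets $X_i$. Run times in Section 3 count comparisons, arithmetic operations and evaluations of elementary functions. We write $\log$ for the logarithm to base 2.

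Let $Y_i(s)$ be the admittance of the segments below node $i$. Then
$$G_i=Y_i+s\Big(\frac{C_i}2+c_i^s\Big),\qquad Y_i=\sum_{j\text{ child of }i}\Big(\frac{sC_j}2+\frac{G_j}{1+R_jG_j}\Big).\tag{1}$$
Let $\psi_i=\ln(1+R_iG_i)$. Let $\phi_i$ be the sum of $\psi_j$ over the path $W_0,\dots,W_i$ from the source to node $i$. The transfer function to node $i$ is $e^{-\phi_i}$.

**Lemma 1** *Each $\psi_i$ and each $\phi_i$ has the form*
$$\phi(s)=\int_{(0,\infty)}\frac{s}{s+u}\,\lambda(du)=\int_0^\infty(1-e^{-sy})\,\nu(y)\,dy,\tag{2}$$
*where $\lambda$ is a non-negative measure and $\nu\ge0$ is non-increasing. For any $\phi$ of this form, $e^{-\phi(s)}=\mathbb E e^{-s\xi}$ for a random variable $\xi\ge0$.*

**Proof:** By induction in (1), $G_i$ is a rational function that vanishes at 0, is positive on $(0,\infty)$, and maps the upper half-plane into itself. So $\psi_i$ is non-negative on $(0,\infty)$ and extends analytically to the upper half-plane with non-negative imaginary part.

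By [15, Theorem 6.2], such a function is a complete Bernstein function, so it equals $a+bs+\int\frac{s}{s+u}\lambda(du)$. Here $a=0$ because $\psi_i(0)=0$, and $b=0$ because $\psi_i$ grows at most logarithmically. Take $\nu(y)=\int ue^{-uy}\lambda(du)$. The form (2) is preserved by sums. The last assertion is [15, Theorem 5.2]. □

Hence $v_i$ is the distribution function of a random variable $\xi_i$, and its mean $\phi_i'(0)$ is the Elmore delay. Passing from a node to a child adds an independent non-negative variable. So the voltage at a child never exceeds the voltage at its parent.

Write $a\approx_\delta b$ if $e^{-\delta}b\le a\le e^\delta b$. For quadratic forms, this is required at every argument. For real $s>0$, define
$$E_i(u,w)=\frac{(u-w)^2}{R_i}+\frac{sC_i}2u^2+s\Big(\frac{C_i}2+c_i^s\Big)w^2 .$$

**Lemma 2** *If $x_i\approx_\delta x_i'$ for all $i$, then $E_i\approx_\delta E_i'$, $Y_i\approx_\delta Y_i'$, $\psi_i\approx_{2\delta}\psi_i'$ and $\phi_i\approx_{2\delta}\phi_i'$ for all $i$ and all $s>0$.*

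**Proof:** The claim for $E_i$ is immediate. Equation (1) can be written as
$$Y_i=\sum_{j\text{ child of }i}\min_w\big(E_j(1,w)+Y_jw^2\big).$$
Sums and minimization preserve $\approx_\delta$, so the claim for $Y_i$ follows by induction. Then $R_iG_i\approx_{2\delta}R_i'G_i'$. The map $z\mapsto\ln(1+z)$ preserves this relation because it is increasing, concave and zero at 0. □

The next lemma shows that a waveform can be recovered from a few approximate values of $\phi$ at real frequencies. Their number does not depend on the circuit.

**Lemma 3** *Let $0<\eta\le\frac14$, $K\ge1$ and $\ell=\log(K/\eta)$. There are a set $S$ of $O(\ell^2)$ positive rationals, a rational $\delta_*\in[2^{-O(\ell)},\frac12]$, and a procedure with run time $2^{O(\ell)}$, all depending only on $\eta$ and $K$, with the following property. Let $\phi$ have the form (2), with distribution function $v$. Given $t\in[1/K,1]$ and numbers $\hat\phi(s)\approx_{\delta_*}\phi(s)$ for $s\in S$, the procedure returns $V(t)$ such that*
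$$v(t)-\eta\le V(t)\le v((1+\eta)t)+\eta .$$

**Proof:** The set $S$ will contain 1. If $\hat\phi(1)>2(1+\ln\frac1\eta)$, then $v(t)\le e^{1-\phi(1)}<\eta$, and we return 0. Otherwise $\phi(1)=O(\ell)$. By concavity, $\phi(b)\le b\phi(1)$ for $b\ge1$.

Let $h=\eta t$. It is enough to find the average of $v$ over $[t,t+h]$ within $\eta$. By Laplace inversion, this average is
$$\frac1{2\pi}\int_{-\infty}^{\infty}e^{-\phi(s)}\,\frac{e^{st}(e^{sh}-1)}{hs^2}\,d\omega,\qquad s=1+\mathrm i\omega .$$
On this line, $e^{-\phi}$ and its derivative have modulus at most 1. So the integrand has modulus at most $7/(h(1+\omega^2))$, and its derivative is $O(1/h)$. Truncating at $|\omega|=\Omega=9K/\eta^2$ costs at most $\eta/3$. A Riemann sum with $2^{O(\ell)}$ points costs at most another $\eta/3$. It remains to evaluate $\phi$ at these points within a prescribed additive error $2^{-O(\ell)}$.

For each power of two $b\in[1,2\Omega]$, let
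$$f_b(z)=\phi\Big(b\Big(\frac{1+z}{1-z}\Big)^2\Big),\qquad |z|<1 .$$
This function is analytic by (2). For $|z|\le0.9$, the number $\zeta=(\frac{1+z}{1-z})^2$ lies in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. Hence $|\frac{b\zeta}{b\zeta+u}|=O(\frac b{b+u})$ uniformly in $u>0$, and $|f_b(z)|=O(\phi(b))$. So $|f_b(z)|\le B$ for some $B=2^{O(\ell)}$.

Each point $s$ of the Riemann sum satisfies $b\le|s|\le2b$ for one of these $b$. Then $q=\sqrt{s/b}$ has $1\le|q|\le\sqrt2$ and $|\arg q|\le\pi/4$. We have $\phi(s)=f_b(z)$ for $z=\frac{q-1}{q+1}$, and
$$|z|^2\le\frac{|q|^2+1-\sqrt2|q|}{|q|^2+1+\sqrt2|q|}\le\frac15 .$$

Interpolate $f_b$ by a polynomial at the points $z_j=j/(10d)$, $0\le j\le d$. Note that $|z-z_j|\le0.6$. Hermite's remainder formula on the circle of radius $0.9$ bounds the error at $z$ by $2B(3/4)^d$. The moduli of the Lagrange basis polynomials at $z$ sum to at most
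$$\sum_{j=0}^d\frac{(6d)^d}{j!\,(d-j)!}\le(12e)^d .$$
So using $\hat\phi$ in place of $\phi$ adds an error of at most $2\delta_*B(12e)^d$.

Choose first $d=O(\ell)$ and then $\delta_*$ to make both errors small enough. The set $S$ consists of the $O(\ell^2)$ numbers $b(\frac{1+z_j}{1-z_j})^2$. □

Take $K=1$ and rescale time. If $\phi$ and $\tilde\phi$ have the form (2) and $\phi\approx_{\delta_*}\tilde\phi$ on $(0,\infty)$, then the same input to the procedure is valid for both. Therefore their distribution functions satisfy
$$v(t)\le\tilde v((1+\eta)t)+2\eta\qquad\text{for all }t>0.\tag{3}$$

A small voltage error could cause a large delay error if a waveform stayed near $\frac12$ for a long time. The following two lemmas show that this cannot happen for the maximum delay.

**Lemma 4** *If $v_k(T)\ge\theta$ at every sink, then $1-v_i(jT)\le(1-\theta)^j$ for every node $i$ and every integer $j\ge1$.*

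**Proof:** Eliminate the nodes without capacitance from the circuit equations. On the remaining nodes, $\boldsymbol u=\boldsymbol 1-\boldsymbol v$ satisfies $\boldsymbol u'=\Gamma\boldsymbol u$ and $\boldsymbol u(0)=\boldsymbol 1$, where $\Gamma$ has non-negative off-diagonal entries. So $e^{t\Gamma}$ is a non-negative matrix.

Every node has a sink at or below it, so $\boldsymbol u(T)\le(1-\theta)\boldsymbol 1$. Hence $\boldsymbol u(t+T)\le(1-\theta)\boldsymbol u(t)$. This proves the claim at the sinks, and therefore at all nodes. □

Let $M(\boldsymbol x)$ be the maximum Elmore delay. Lemma 4 and Markov's inequality give
$$M(\boldsymbol x)/2\le D(\boldsymbol x)\le2M(\boldsymbol x).\tag{4}$$

**Lemma 5** *Let $0<\epsilon\le1$ and $\eta=10^{-6}\epsilon^5$. If $v_k(T)\ge\frac12-\eta$ at every sink, then $D(\boldsymbol x)\le(1+\epsilon)T$.*

**Proof:** Scale time so that $T=1$. Suppose that $v_k(1+\epsilon)<\frac12$ at some sink. Let $\xi=\xi_k$, and let $\nu$ be given by (2) for $\phi_k$. Then $\Pr(1<\xi\le1+\epsilon)<\eta$. By Lemma 4 with $\theta=\frac13$,
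$$\int y\nu(y)\,dy=\mathbb E\xi\le3,\qquad\int y^2\nu(y)\,dy=\operatorname{Var}\xi\le15 .$$
For bounded measurable $g$, we have the standard identity (see [16])
$$\mathbb E[\xi g(\xi)]=\int_0^\infty\mathbb E[g(\xi+y)]\,y\nu(y)\,dy.\tag{5}$$
Indeed, both sides integrate $g$ against a finite measure with Laplace transform $\phi_k'e^{-\phi_k}$.

Let $g$ be the indicator of $(1+\epsilon,\infty)$, and let $\xi'$ be an independent copy of $\xi$. Then
$$\operatorname{Cov}(\xi,g(\xi))=\mathbb E[\xi-\xi';\ \xi'\le1+\epsilon<\xi]\ge\epsilon\Pr(\xi'\le1)\Pr(\xi>1+\epsilon)\ge\epsilon/6 .$$
By (5), the same covariance equals $\int\Pr(\xi\le1+\epsilon<\xi+y)\,y\nu(y)\,dy$. Let $y_0=180/\epsilon$. We bound this integral in three parts.

Case 1) $y>y_0$. This part is at most $15/y_0=\epsilon/12$.

Case 2) $\xi>1$. This part is at most $3\eta$.

Case 3) $\xi\le1$ and $y\le y_0$. Put $a=1+\epsilon-\xi\ge\epsilon$. Since $\nu$ is non-increasing,
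$$\int_{a<y\le y_0}y\nu(y)\,dy\le\frac{y_0^2}2\nu(a)\le\frac{y_0^2}{\epsilon^2}\int_{a-\epsilon}^{a}y\nu(y)\,dy .$$
The last integral runs over those $y$ for which $\xi+y\in(1,1+\epsilon]$. By (5), this part is at most $(y_0/\epsilon)^2\,\mathbb E[\xi;\,1<\xi\le1+\epsilon]\le2\eta(y_0/\epsilon)^2$.

Together these give $\epsilon/12\le64803\,\eta/\epsilon^4<0.07\epsilon$, a contradiction. □

## 3. THE ALGORITHM XWSA AND ITS ANALYSIS

In this section, we first minimize area under waveform constraints (Theorem 1), and then minimize maximum delay (Theorem 2). Rounding after every segment would let errors accumulate $n$ times. We avoid this by grouping the segments into a hierarchy in which a merge keeps only the larger of two errors.

Start with the tree whose edges are $W_0,\dots,W_n$. Two kinds of merge are allowed.

- A *series merge* joins an edge $Q_1$ to the edge $Q_2$ below it, provided that $Q_2$ is its only child edge.
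- A *leaf merge* absorbs a leaf edge $Q_2$ into a sibling edge $Q_1$. The result has the end nodes of $Q_1$.

In each round, we perform a maximal set of merges on disjoint pairs of edges. We stop when one edge remains. Each edge that appears represents a set of segments, called a *cluster*, with a top node and a bottom node. Its *level* is the round in which it is formed. Single segments have level 0.

**Lemma 6** *There are at most $(n+1)(15/16)^{j-1}$ clusters of level $j\ge1$. All clusters can be found in $O(n)$ time.*

**Proof:** Consider a round with $m\ge2$ edges and $p$ merges. At least $m/2$ edges have at most one child edge. Assign a partner to each of them: its only child edge if it has one, otherwise a sibling if it has one, and otherwise the edge above it. Each of these edges can be merged with its partner.

If such an edge is unmerged, its partner is merged, by maximality. A merged edge is the partner of at most three unmerged edges, because two unmerged leaf edges cannot be siblings. So $m/2\le2p+6p$, and $p\ge m/16$. A maximal set of merges can be chosen greedily in $O(m)$ time. □

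For a cluster $Q$ and a frequency $s>0$, define four quantities.

- $E_Q(u,w)$ is the minimum of $\sum_{W_i\in Q}E_i$ over the node voltages, with voltage $u$ at the top and $w$ at the bottom.
- $Y_Q$ is the value of $Y$ at the bottom.
- $\psi_Q$ is the sum of $\psi_i$ over the path from the top to the bottom.
- $\phi_Q$ is the value of $\phi$ at the top, taken to be 0 at the source.

If $Q$ is formed from $Q_1$ and $Q_2$, these quantities satisfy the following equations.

| | Series merge | Leaf merge |
|---|---|---|
| $E_Q(u,w)$ | $\min_z\big(E_{Q_1}(u,z)+E_{Q_2}(z,w)\big)$ | $E_{Q_1}(u,w)+\min_zE_{Q_2}(u,z)$ |
| $Y_{Q_1}$ | $\min_w\big(E_{Q_2}(1,w)+Y_Qw^2\big)$ | $Y_Q$ |
| $Y_{Q_2}$ | $Y_Q$ | $0$ |
| $\psi_Q$ | $\psi_{Q_1}+\psi_{Q_2}$ | $\psi_{Q_1}$ |
| $\phi_{Q_1}$ | $\phi_Q$ | $\phi_Q$ |
| $\phi_{Q_2}$ | $\phi_Q+\psi_{Q_1}$ | $\phi_Q$ |

For a single segment $Q=\{W_i\}$, we have
$$E_Q=E_i,\qquad\psi_Q=\ln\big(1+R_i(Y_Q+s(C_i/2+c_i^s))\big).$$
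For the final cluster, $Y_Q=\phi_Q=0$. Given $\boldsymbol x$, these equations determine everything in four passes through the hierarchy: $E$ upward, $Y$ downward, $\psi$ upward and $\phi$ downward.

We now round the result of every equation. Fix $0<\delta\le\frac1{12}$, and let $\delta_j=\delta/(j+2)^2$, so that $\sum_{j\ge0}\delta_j<\delta$. The exact quantities for the solution $\boldsymbol x^0=(L_1,\dots,L_n)$ are called *reference values*. For a cluster of level $j$, the rules are as follows.

- A number is rounded down to its reference value times an integer power of $e^{\delta_j}$. A number whose reference value is 0 is always 0.
- A form is written in coordinates in which its reference form is the identity matrix. Its entries are then rounded to multiples of $\delta_j/(8\rho)$. If the reference form is singular, we work modulo its kernel, which is shared by every form within a finite factor of it.

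Denote the results of the four rounded passes by $\hat E_Q,\hat Y_Q,\hat\psi_Q,\hat\phi_Q$. For a finite set $S$ of frequencies, the list of these results over all $s\in S$ is the *label* of $Q$.

**Lemma 7** *For every solution $\boldsymbol x$ and every cluster $Q$,*
$$\hat E_Q\approx_\delta E_Q,\qquad\hat Y_Q\approx_{2\delta}Y_Q,\qquad\hat\psi_Q\approx_{3\delta}\psi_Q,\qquad\hat\phi_Q\approx_{4\delta}\phi_Q .$$
*If $Q$ has level $j$, its label belongs to an explicit list of $(\rho/\delta_j)^{O(|S|)}$ candidates that does not depend on $\boldsymbol x$.*

**Proof:** Measure errors by the parameter of $\approx$. As in Lemma 2, the error of each equation before rounding is at most the largest error of its arguments.

We show by induction that $\hat E_Q$ has error at most $\delta_0+\dots+\delta_j$. By Lemma 2 and the induction hypothesis, the matrix to be rounded has eigenvalues in $[1/(2\rho),2\rho]$. Rounding changes it by at most $\delta_j/(4\rho)$ in norm, so the error grows by at most $\delta_j$.

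In each of the other passes, a rounding at level $j$ also adds at most $\delta_j$. Levels are distinct along any chain of the hierarchy. So each pass adds less than $\delta$ to the error bound of the previous pass.

Finally, each matrix entry has $O(\rho^2/\delta_j)$ possible values. Each of the three numbers is within a factor $\rho^2e^{4\delta}$ of its reference value, so it has $O(\log(2\rho)/\delta_j)$ possible values. □

A *waveform constraint* has the form $v_i(T)\ge\theta$ or $v_i(T)\le\theta$, where $T>0$. It holds *with tolerance $\epsilon$* if $v_i((1+\epsilon)T)\ge\theta-\epsilon$ or $v_i((1-\epsilon)T)\le\theta+\epsilon$, respectively. Suppose that a list of constraints is given, and scale time so that all their times lie in $[1/K,1]$. The algorithm XWSA (eXact-delay Wire-Sizing Algorithm) is given below.

> **ALGORITHM XWSA:**
>
> **S1.** Apply Lemma 3 with $\eta=\epsilon/2$ and with $2K$ in place of $K$. This gives $S$, $\delta_*$ and $V$. Let $\delta=\delta_*/6$.
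>
> **S2.** Replace each interval $X_i$ by its points of the form $L_i(1+\delta)^j$, $j=0,1,\dots$. Compute the clusters, the reference values and the candidate labels.
>
> **S3.** For each segment $Q=\{W_i\}$ and each candidate label $\Lambda$, let $F_Q(\Lambda)$ be the least area of a width that satisfies the rounded equations for $\hat E_Q$ and $\hat\psi_Q$. The driver has one choice, of area 0. Run the procedure $V$ on the values $\hat\phi_Q+\hat\psi_Q$, and test each constraint at node $i$:
> - for $v_i(T)\ge\theta$, require $V(T)\ge\theta-\eta$;
> - for $v_i(T)\le\theta$, require $V(T/(1+\eta))\le\theta+\eta$.
>
> Set $F_Q(\Lambda)=\infty$ if no width fits or a test fails.
>
> **S4.** For each merged cluster $Q$, in order of level, let $F_Q(\Lambda)$ be the minimum of $F_{Q_1}(\Lambda_1)+F_{Q_2}(\Lambda_2)$ over all candidates $\Lambda_1,\Lambda_2$ that satisfy, together with $\Lambda$, the rounded equations of the merge.
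>
> **S5.** For the final cluster, minimize $F_Q(\Lambda)$ over the labels with $\hat Y_Q=\hat\phi_Q=0$. Report infeasibility if the minimum is $\infty$. Otherwise trace back the widths.

**Theorem 1** *Let $0<\epsilon\le\frac12$. Suppose that $q$ waveform constraints are given, with times within a factor $K$ of each other. XWSA either correctly reports that they cannot all be satisfied, or returns a solution that satisfies them with tolerance $\epsilon$. The area of this solution is at most that of any solution satisfying them exactly. The run time is*
$$(N+q)\cdot2^{O(\log^2(K/\epsilon)\,\log(\rho K/\epsilon))}.$$

**Proof:** For each choice of widths, the rounded equations have exactly one solution, namely the result of the four passes. By Lemma 7, its labels are candidates. So S3–S5 find a solution of least area among those, over the width sets of S2, whose labels pass all tests.

For the returned solution, the values tested at node $i$ are $\approx_{4\delta}\phi_i$. By Lemma 3, passing a test implies $v_i((1+\eta)T)\ge\theta-2\eta$ or $v_i(T/(1+\eta))\le\theta+2\eta$, respectively. So the constraints hold with tolerance $\epsilon$.

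Conversely, let $\boldsymbol x^*$ satisfy the constraints exactly. Round its continuous widths down to the points of S2. This does not increase the area. By Lemmas 2 and 7, the values tested for the rounded solution are $\approx_{6\delta}$ the values of $\phi_i$ for $\boldsymbol x^*$. Lemma 3, applied to the waveforms of $\boldsymbol x^*$, shows that every test is passed. This proves the claims on feasibility and area.

Let $\ell=\log(K/\epsilon)$, so that $|S|=O(\ell^2)$ and $1/\delta=2^{O(\ell)}$. Steps S1–S3 take $(N+q)(\rho/\delta)^{O(|S|)}$ time. By Lemmas 6 and 7, steps S4–S5 take time
$$O(n)\sum_{j\ge1}\Big(\frac{15}{16}\Big)^j\Big(\frac{\rho(j+2)^2}{\delta}\Big)^{O(|S|)}=n\Big(\frac{\rho|S|}{\delta}\Big)^{O(|S|)}.$$
Here we used $\sum_j(15/16)^j(j+2)^r=r^{O(r)}$ for $r\ge2$. Both bounds are within $(N+q)2^{O(\ell^2(\ell+\log\rho))}$. □

**Theorem 2** *Let $0<\epsilon\le\frac12$, and let $A_0\ge A(\boldsymbol x^0)$ be an area budget, possibly infinite. Let $D^*$ be the infimum of $D(\boldsymbol x)$ subject to $A(\boldsymbol x)\le A_0$. A solution with $A(\boldsymbol x)\le A_0$ and $D(\boldsymbol x)\le(1+\epsilon)D^*$ can be found in time*
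$$N\cdot2^{O(\log^2(1/\epsilon)\,\log(\rho/\epsilon))}.$$

**Proof:** For a trial value $T$, run XWSA with the constraints $v_k(T)\ge\frac12$ at all sinks and with tolerance $10^{-6}(\epsilon/5)^5$. By Lemma 5, any solution returned has $D(\boldsymbol x)\le(1+\epsilon/5)^2T$. If $T>D^*$, a solution within the budget is returned.

Let $M_0=M(\boldsymbol x^0)$. Letting $s\to0$ in Lemma 2 gives $M(\boldsymbol x)\ge M_0/\rho^2$ for every $\boldsymbol x$. So by (4),
$$M_0/(2\rho^2)\le D^*\le2M_0 .$$
Start at $T=M_0/(2\rho^2)$, and multiply $T$ by $1+\epsilon/5$ until a solution within the budget is returned. This takes $O(\epsilon^{-1}\log(2\rho))$ trials and stops with $T\le(1+\epsilon/5)D^*$. The result follows because $(1+\epsilon/5)^3\le1+\epsilon$. □

Note that Theorem 2 relaxes neither the 50% threshold nor the area budget.

For rational input, both algorithms also run on a Turing machine, with an extra factor polynomial in the input length. The proofs need only that each rounding is a fixed rule with error at most $\delta_j$ and the stated number of outputs. Rational approximations of the reference values and elementary functions are enough for this.

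## 4. A MATCHING LOWER BOUND

In this section, we prove that the exponent $\log^3\frac1\epsilon$ is necessary (Theorem 3). ETH states that, for some $c_0>0$, 3-SAT on $r$ variables cannot be solved in time $O(2^{c_0r})$. By the sparsification lemma [10], it implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

We first encode a formula in the waveform at the root of a small tree. We then attach probes that compare this waveform with a target.

### 4.1. Encoding a formula in a waveform

Take a formula with $m$ clauses of three literals each, in which every variable occurs. Introduce one pair of 0/1 unknowns for each variable, representing its two literals, and two more pairs for each clause. Require each pair to sum to 1. For each clause, require its three literals and the first members of its two pairs to sum to 3.

This system is solvable exactly when the formula is satisfiable. It has $2h\le10m$ unknowns and at most $6m$ equations. Every solution has exactly $h$ ones.

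Let $\ell=\lceil(10m)^{1/3}\rceil$ and $d=\ell^2$. Divide the equations into $d$ groups of at most $\ell$, and use the equations of a group as digits in base 8. The coefficients of each equation sum to at most 5, so there are no carries. We obtain an equivalent system
$$\sum_{i=1}^{2h}w_{ia}z_i=b_a\quad(1\le a\le d),\qquad\boldsymbol z\in\{0,1\}^{2h},\tag{6}$$
with non-negative integer data satisfying $b_a\le\sum_iw_{ia}<8^\ell$.

Let $\sigma_a=(1+1/\ell)^a$ for $1\le a\le d+3$, and let $0<\kappa\le1$. We write $O^*(y)$ for a quantity of modulus at most $2^{O(\ell)}y$, where the constant does not depend on the formula, the widths or $\kappa$.

All segments in the construction have zero wire capacitance. A *fixed* segment has $X_i=\{1\}$. The *core* is the following tree.

- The driver resistance is $R_D=1/(6h)$, and the root has no load.
- For $1\le i\le2h$, a segment of width $x_i\in[1,2]$ and resistance $\tau_i=2/x_i$ joins the root to a node $i$ with load 1.
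- For each $w_{ia}>0$, a fixed segment of resistance $1/(\kappa w_{ia})$ joins node $i$ to a sink with load $\kappa w_{ia}/\sigma_a$.

Thus $G_i=s+\kappa B_i$, where $B_i(s)=\sum_aw_{ia}\,s/(s+\sigma_a)$. Let $\boldsymbol z(\boldsymbol x)$ be obtained by rounding each $\tau_i-1$ to a nearest element of $\{0,1\}$.

The *target* is a tree of the same kind, with the same driver. Let $B(s)=\sum_ab_a\,s/(s+\sigma_a)$. The target has $h$ branches of resistance 2, with $B/h$ in place of $B_i$. It also has $h$ branches of resistance 1, with $(\sum_iB_i-B)/h$ in place of $B_i$. It can be built without solving (6), and it has the same total capacitance as the core.

Let $Y,Y^*$ be the admittances and $v,v^*$ the voltages at the roots of the core and the target. For $t\ge0$,
$$\tfrac34\le v(t)\le1,\qquad0\le v'(t)\le1,\tag{7}$$
and the same holds for $v^*$. Indeed, $v(0)=1/(1+R_D\sum_i1/\tau_i)\ge\frac34$. Also, $v$ is a fixed convex combination of 1 and the voltages $v_i$, and $v_i'\le(v-v_i)/\tau_i\le1$.

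The following lemma shows that $\ell^2$ poles can be told apart at a loss of only $O(\ell)$ bits.

**Lemma 8** *Let $F(s)=q(s)+\sum_{a=1}^dr_a/(s+\sigma_a)$, where $q$ is a polynomial of degree at most 2. Then $r_a=O^*(\max_{k\le d+3}|F(\sigma_k)|)$ for every $a$.*

**Proof:** The polynomial $F(s)\prod_{b\le d}(s+\sigma_b)$ has degree at most $d+2$. Interpolate it at $\sigma_1,\dots,\sigma_{d+3}$ and evaluate it at $-\sigma_a$. This gives
$$|r_a|\le\sum_{k=1}^{d+3}|F(\sigma_k)|\cdot\frac{\prod_{b\le d}(\sigma_k+\sigma_b)}{\prod_{b\le d+3,\,b\ne k}|\sigma_k-\sigma_b|}\cdot\frac{\prod_{b\le d+3,\,b\ne k}(\sigma_a+\sigma_b)}{\prod_{b\le d,\,b\ne a}|\sigma_a-\sigma_b|}.$$
In each fraction, pair the factors with the same $b$. At most five factors are left over, and each lies between $1/\ell$ and $2^{O(\ell)}$.

Let $\beta=\frac12\ln(1+1/\ell)$. The paired factors of each fraction have product at most $\prod_{j\ge1}\coth^2(j\beta)$. This is $2^{O(\ell)}$, because
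$$\sum_{j\ge1}\ln\coth(j\beta)\le\frac1\beta\int_0^\infty\ln\coth y\,dy=O(\ell).\qquad\square$$

**Lemma 9** *There is an absolute integer constant $c\ge3$ such that the following hold for $P=2^{c\ell}$ and every $\kappa\le1/P$.*

*(a) All Elmore delays of the core are at most $P$.*

*(b) If $\boldsymbol z$ solves (6) and $\tau_i=1+z_i$ for all $i$, then $|v(t)-v^*(t)|\le P\kappa^2$ for all $t\ge0$.*

*(c) If $\boldsymbol z(\boldsymbol x)$ does not solve (6), then $\int_0^\infty\max\{v^*-v,0\}\,dt\ge\kappa/P$.*

**Proof:** Part (a) is immediate from the element values.

Let $g_\tau(s)=s/(1+\tau s)$. We have the identity
$$\frac{G_i}{1+\tau_iG_i}=g_{\tau_i}+\frac{\kappa B_i}{(1+\tau_is)^2}-\frac{\tau_i\kappa^2B_i^2}{(1+\tau_is)^2(1+\tau_iG_i)} .$$
If $\operatorname{Re}s\ge0$, then $\operatorname{Re}G_i\ge0$ and $B_i=O^*(\min\{1,|s|\})$. So
$$Y=\sum_ig_{\tau_i}+\kappa\sum_i\frac{B_i}{(1+\tau_is)^2}+O^*\Big(\frac{\kappa^2\min\{1,|s|\}}{|1+s|^2}\Big).\tag{8}$$
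The same expansion applies to $Y^*$. The Laplace transform of $v-v^*$ is
$$\frac{R_D\,(Y^*-Y)}{s\,(1+R_DY)(1+R_DY^*)}.\tag{9}$$

In part (b), the two sums in (8) are the same for the core and the target. On the imaginary axis, $Y$ and $Y^*$ have non-negative real parts. So (9) is $O^*(\kappa^2/(1+\omega^2))$ at $s=\mathrm i\omega$. Fourier inversion gives $v-v^*=O^*(\kappa^2)$.

For part (c), let $\Delta$ be the maximum of $|Y-Y^*|$ on the real interval $[1,\sigma_{d+3}]$. We claim that $\Delta\ge2^{-O(\ell)}\kappa$. We may assume that $\Delta\le\kappa$. Then (8) gives
$$\sum_ig_{\tau_i}(s)-hg_1(s)-hg_2(s)=O^*(\kappa)\qquad\text{for }s=1,2.\tag{10}$$

We first show that all widths are close to their bounds. The function
$$f(\tau)=\frac{(\tau-1)(2-\tau)}{(1+\tau)(1+2\tau)}$$
is a fixed linear combination of $1$, $g_\tau(1)$ and $g_\tau(2)$, and it vanishes at 1 and 2. So (10) implies $\sum_if(\tau_i)=O^*(\kappa)$.

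Let $\boldsymbol z=\boldsymbol z(\boldsymbol x)$ and $e_i=\tau_i-1-z_i$. Since $f(\tau_i)\ge|e_i|/30$, we get $\sum_i|e_i|=O^*(\kappa)$. By (10) at $s=1$, the integer $\sum_iz_i-h$ is then $O^*(\kappa)$. So it is 0 if $c$ is large enough.

Next, let $y_a=\sum_iw_{ia}z_i-b_a$, and expand (8) in the $e_i$. For $s>0$ we have $\partial_\tau g_\tau=-g_\tau^2$, $|\partial_\tau^2g_\tau|\le2$ and $|\partial_\tau(1+\tau s)^{-2}|\le2$. Hence there are real numbers $\alpha_1,\alpha_2$, independent of $s$, such that
$$Y^*-Y=\alpha_1g_1^2+\alpha_2g_2^2+\frac{\kappa s^2(2+3s)}{(1+s)^2(1+2s)^2}\sum_a\frac{y_a}{s+\sigma_a}+O^*(\kappa^2).$$
Multiply by $(1+s)^2(1+2s)^2/(\kappa s^2)$. For some polynomial $q$ of degree at most 2, we obtain
$$q(s)+\sum_a\frac{(2-3\sigma_a)\,y_a}{s+\sigma_a}=O^*(\Delta/\kappa+\kappa)\qquad\text{on }[1,\sigma_{d+3}].$$
Some $y_a$ is a non-zero integer, and $|2-3\sigma_a|\ge1$. So Lemma 8 gives $1\le2^{O(\ell)}(\Delta/\kappa+\kappa)$. This proves the claim if $c$ is large enough.

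For $s>0$, both $R_DY$ and $R_DY^*$ lie in $[0,\frac13]$. Evaluating (9) at a point where $\Delta$ is attained gives $\int|v-v^*|\,dt\ge2^{-O(\ell)}\kappa$.

Finally, the Elmore delay at the root is $R_D$ times the total capacitance, which is the same for the core and the target. So $\int(v-v^*)\,dt=0$, and the positive part of $v^*-v$ carries half of $\int|v-v^*|\,dt$. □

Now fix $\kappa=P^{-5}$ and $\gamma=P^{-9}$. In case (b), $|v-v^*|\le\gamma$ everywhere.

In case (c), part (a), Markov's inequality and Lemma 4 give $1-v(2jP)\le2^{-j}$. Since $P\ge512$, we have $\int_{P^2}^\infty(1-v)\,dt\le4P\,2^{-P/2}\le P^{-6}/2$. So at least $P^{-6}/2$ of the integral in (c) comes from $[0,P^2]$. Therefore
$$v(t)\le v^*(t)-50\gamma\qquad\text{for some }t\in[0,1/\gamma].\tag{11}$$

### 4.2. Reading the waveform with one deadline

Let $\Theta=\gamma^{-2}$, $T=16\Theta$, $J=T^2/\gamma^3$ and $\epsilon=\gamma/(4T)$. Let $\delta_*$ be given by Lemma 3 for $K=1$ and $\eta=\epsilon$, and let $\mu=\delta_*/J$.

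For $2\le j\le\Theta$, let $t_j=j\gamma$. Choose a rational $\theta_j$ within $\gamma$ of $v^*(t_j)-20\gamma$. By Lemma 3 and (7), it can be computed in time $2^{O(\ell)}$. Let $p_j=1/(2\theta_j)$, which lies in $[\frac12,\frac34]$.

For each $j$, attach to the root of the core a *probe* made of fixed segments.

- A resistance $(1-p_j)\Theta/\mu$ leads from the root to a branch node with no load.
- A resistance $p_j\Theta/\mu$ leads from the branch node to a *side sink* with load $\mu$.
- A line of $J$ segments leads from the branch node to an *end sink*. Its $r$th segment has resistance $(T-t_j)/(J\mu^{r+1})$ and ends at a node with load $\mu^{r+1}$.

The whole instance has $2^{O(\ell)}$ bits and can be constructed in time $2^{O(\ell)}$.

**Lemma 10** *If (6) is solvable, then $D(\boldsymbol x)\le T$ for some solution with all widths in $\{1,2\}$. If $\boldsymbol z(\boldsymbol x)$ does not solve (6), then $D(\boldsymbol x)>(1+\epsilon)T$.*

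**Proof:** We compare the circuit with an idealized one. In the admittances $G_i$ of (1), omit the contribution of the probes at the root. Also omit the contribution of the remaining line at each branch node and each line node.

A subtree of total capacitance $C$, entered through a resistance $R$, has admittance at most $\min\{sC,1/R\}$ for $s>0$. This gives the following bounds.

| Node | Retained part is at least | Omitted part is at most |
|---|---|---|
| root | $\frac13\min\{s,1\}$ | $4\Theta\mu\min\{s,1\}$ |
| branch node | $\frac\mu2\min\{s,1/\Theta\}$ | $2\mu^2\min\{s,J/T\}$ |
| $r$th line node | $s\mu^{r+1}$ | $2s\mu^{r+2}$ |

In each row, the omitted part is at most $J\mu=\delta_*$ times the retained part. So at every node, the idealized function $\bar\phi$ satisfies $\bar\phi\approx_{\delta_*}\phi$. It has the form (2), by Lemma 1 applied to each stage. Hence (3), with $\eta=\epsilon$, relates the true and idealized voltages in both directions.

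The idealized Elmore delays of the core sinks and the side sinks are at most $P+\Theta\le T/8$. By Markov's inequality, their idealized voltages at time $T/2$ are at least $\frac34$. By (3), their true delays are at most $T$ for every $\boldsymbol x$.

The idealized transfer function to the end sink of probe $j$ is
$$\frac1{1+R_DY(s)}\cdot\Big(p_j+\frac{1-p_j}{1+s\Theta}\Big)\cdot\Big(1+\frac{s(T-t_j)}J\Big)^{-J}.$$
So its idealized voltage $\bar v_j$ is the distribution function of a sum of three independent variables.

- The first has distribution function $v$.
- The second is 0 with probability $p_j$, and otherwise is exponential with mean $\Theta$. This exponential variable is at most $t_j+2\gamma$ with probability at most $2\gamma$.
- The third has mean $T-t_j$ and variance at most $T^2/J=\gamma^3$. By Chebyshev's inequality, it is within $\gamma$ of its mean with probability at least $1-\gamma$.

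For $|y|\le\gamma$, it follows that
$$p_jv(t_j-2\gamma)-\gamma\le\bar v_j(T+y)\le p_jv(t_j+2\gamma)+3\gamma .$$
By (7), this gives
$$|\bar v_j(T+y)-p_jv(t_j)|\le5\gamma.\tag{12}$$

Case 1) $\boldsymbol z$ solves (6). Take $\tau_i=1+z_i$. Then $v(t_j)\ge\theta_j+18\gamma$ for every $j$. By (12), $\bar v_j(T-\gamma)\ge\frac12+4\gamma$. Since $(1+\epsilon)(T-\gamma)\le T$, (3) shows that every end sink has true voltage at least $\frac12$ at time $T$. So $D(\boldsymbol x)\le T$.

Case 2) $\boldsymbol z(\boldsymbol x)$ does not solve (6). Choose $t_j$ within $2\gamma$ of the time in (11). By (7),
$$v(t_j)\le v^*(t_j)-48\gamma\le\theta_j-27\gamma .$$
By (12), $\bar v_j(T+\gamma)\le\frac12-8\gamma$. Since $(1+\epsilon)^2T\le T+\gamma$, (3) shows that the true voltage of this end sink at time $(1+\epsilon)T$ is less than $\frac12$. So $D(\boldsymbol x)>(1+\epsilon)T$. □

**Theorem 3** *Assume ETH. No algorithm, given $\epsilon$ and a rational instance $I$ of bit length $|I|$, finds a solution with $D(\boldsymbol x)\le(1+\epsilon)D^*$ in time*
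$$2^{o(\log^3(1/\epsilon))}\cdot|I|^{O(1)}.$$
*This holds even if there is no area budget and every $X_i$ is $\{1\}$ or $[1,2]$. It also holds if every $X_i$ is $\{1\}$ or $\{1,2\}$.*

**Proof:** Run such an algorithm on the instance above, with either choice of width sets, and let $\boldsymbol x$ be its output. If the formula is satisfiable, then Lemma 10 gives $D(\boldsymbol x)\le(1+\epsilon)T$, and hence $\boldsymbol z(\boldsymbol x)$ solves (6). If the formula is unsatisfiable, then (6) has no solution. So testing $\boldsymbol z(\boldsymbol x)$ decides satisfiability.

We have $\log\frac1\epsilon=O(\ell)$ and $|I|=2^{O(\ell)}$. The total time is therefore $2^{o(\ell^3)}=2^{o(m)}$, which contradicts ETH. □

## 5. DISCUSSION

For a bounded width ratio, Theorems 2 and 3 match up to the constant in the exponent, assuming ETH. Both are worst-case results. The constants of XWSA are far too large for practical use, and we report no experiments.

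The hard instances use zero wire capacitance, loads at internal nodes and steeply tapered lines. Under Elmore delay they are trivial, since the widest solution is optimal. Their difficulty comes entirely from resistive shielding. Theorem 3 does not exclude faster algorithms for nets with realistic element values.

The assumption that every leaf is a sink with the same deadline is used to remove the voltage tolerance in Theorem 2. For individual deadlines, we prove only the guarantee of Theorem 1. Buffers, inductance and coupling between nets are outside our model.

## REFERENCES

[1] A. I. Abou-Seido, B. Nowak, and C. Chu. Fitted Elmore delay: A simple and accurate interconnect delay model. *IEEE Trans. VLSI Systems*, 12(7), 2004.

[2] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 1(2), 2005.

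[3] C.-P. Chen, C. C. N. Chu, and D. F. Wong. Fast and exact simultaneous gate and wire sizing by Lagrangian relaxation. *IEEE Trans. Computer-Aided Design*, 18(7), 1999.

[4] C. C. N. Chu and D. F. Wong. Greedy wire-sizing is linear time. In *Proc. Intl. Symp. on Physical Design*, 1998.

[5] J. Cong and K.-S. Leung. Optimal wiresizing under the distributed Elmore delay model. In *Proc. IEEE Intl. Conf. on Computer-Aided Design*, 1993.

[6] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

[7] W. C. Elmore. The transient response of damped linear networks with particular regard to wideband amplifiers. *J. Applied Physics*, 19, 1948.

[8] P. Gawrychowski, L. Markin, and O. Weimann. A faster FPTAS for #Knapsack. In *Proc. ICALP*, 2018.

[9] S. Hu, Z. Li, and C. J. Alpert. A faster approximation scheme for timing driven minimum cost layer assignment. In *Proc. Intl. Symp. on Physical Design*, 2009.

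[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63(4), 2001.

[11] N. Menezes, S. Pullela, F. Dartu, and L. T. Pillage. RC interconnect synthesis: A moment fitting approach. In *Proc. IEEE Intl. Conf. on Computer-Aided Design*, 1994.

[12] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *Proc. IEEE Symp. on Foundations of Computer Science*, 1985.

[13] J. Rubinstein, P. Penfield, and M. A. Horowitz. Signal delay in RC tree networks. *IEEE Trans. Computer-Aided Design*, 2(3), 1983.

[14] S. S. Sapatnekar. RC interconnect optimization under the Elmore delay model. In *Proc. Design Automation Conf.*, 1994.

[15] R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, second edition, 2012.

[16] F. W. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, 2004.

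[17] L. Vandenberghe, S. Boyd, and A. El Gamal. Optimizing dominant time constant in RC circuits. *IEEE Trans. Computer-Aided Design*, 17(2), 1998.

[18] M. Yamazato. Hitting time distributions of single points for 1-dimensional generalized diffusion processes. *Nagoya Mathematical Journal*, 119, 1990.
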